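# Sharp Constants for Bayesian Neural Network in Besov Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse Bayesian neural networks are known to estimate Besov functions at the minimax rate up to logarithmic factors. In this paper, we remove those factors and determine leading constants. We first study the adaptive spike-and-slab prior of Lee and Lee (2022). Under uniform design, its cumulative predictive risk is minimax with constant one on every wavelet Besov ball with $s>d(1/p-1/2)_+$. We then round the slab to a random number of binary digits and find the exact radius of the posterior. For every function in the ball and all but an exponentially small fraction of the rearrangements of its wavelet coefficients, the squared radius is asymptotically twice the risk of the oracle nonlinear shrinkage rule. The radius is therefore at most $\sqrt2+o(1)$ times the root minimax risk. Neither prior uses the smoothness or the wavelet basis, and the regression function need not be bounded.

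## 1 Introduction

A neural network learns its own representation of a regression function. This is valuable when the function is smooth in some places and rough in others, since linear methods then converge too slowly. Besov spaces are the usual model for such functions.

A Bayesian neural network (BNN) places a prior on the weights and reports the posterior. Its accuracy is usually described by a contraction rate, which leaves constants, and often logarithms, unspecified. A rate cannot tell us whether a generic network is as efficient as a method designed for the function class. That question concerns the leading constant.

### 1.1 Related works

Schmidt-Hieber (2020) and Suzuki (2019) obtained nearly minimax rates for least squares over sparse ReLU networks. Polson and Ročková (2018) proved a Bayesian counterpart for Hölder functions. Lee and Lee (2022) treated bounded Besov functions, with contraction rate $n^{-s/(2s+d)}(\log n)^{3/2}$. Later work covers anisotropic and composite classes (Lee et al., 2025), dense networks (Kong and Kim, 2025), heavy-tailed weights (Castillo and Egels, 2025) and priors that do not depend on $n$ (Nguyen et al., 2026). These rates all contain logarithmic factors. For least squares, Ou and Bölcskei (2024) removed the logarithms for univariate Lipschitz functions, and Nagler (2026) did so for Hölder balls. The constants remain unspecified.

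Sharp constants are known for procedures that are given the basis. See Donoho and Johnstone (1998) and Zhang (2005) for estimation, and Xu and Liang (2010) for prediction.

Our proofs borrow several ideas. Storing many digits in one weight is the bit extraction technique of Bartlett et al. (1998), used for approximation by Yarotsky (2018), Siegel (2023) and Nagler (2026). Leaving gaps between digits goes back to Siegelmann and Sontag (1995). Penalizing description length by a factor above one is due to Barron and Cover (1991). Donoho (2002) found that denoising by ideal compression imitates a posterior draw and doubles the Bayes risk; see also Song et al. (2025). Our oracle is that of compound decision theory (Robbins, 1951), and Lemma 5 adapts Shannon's random coding argument.

### 1.2 Main contribution

We improve the contraction theorems of Lee and Lee (2022) in three steps.

1. We remove the factor $(\log n)^{3/2}$ and the boundedness assumption for their adaptive prior.
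2. We show that this prior attains the **exact minimax constant** for cumulative predictive risk, in the worst case over each Besov ball.
3. With a rounded slab, we find the **exact posterior radius** for almost every arrangement of any given wavelet coefficients. The diverging multiplier $M_n$ of a contraction theorem becomes $\sqrt2+o(1)$, relative to the root minimax risk. The coefficients may be sparse, and the benchmark is nonlinear.

The common reason is that the prior charges a string of wavelet coefficients only $1+o(1)$ times its compressed length. The cost of the network that decodes the string is negligible.

Section 2 describes the setting, Section 3 states the results, and Section 4 evaluates the constants in two examples. Section 5 discusses limitations. The proofs are in the appendices.

## 2 Preliminaries

### 2.1 Notation

We write $|v|$ for the Euclidean norm and $x_+=\max(x,0)$. Kullback–Leibler divergence, entropy and mutual information are denoted by $\mathrm{KL}$, $\mathrm{Ent}$ and $I(\cdot\,;\cdot)$. For independent $t\sim\mu$ and $\zeta\sim\mathcal N(0,1)$, put
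$$I(\mu)=I(t;t+\zeta),\qquad \mathrm{mmse}(\mu)=\mathbb E\big(t-\mathbb E[t\mid t+\zeta]\big)^2 .$$

### 2.2 Model

We observe $\mathbb D_n=(X_i,y_i)_{i=1}^n$, where
$$y_i=f_0(X_i)+\sigma\xi_i .$$
The $X_i$ are i.i.d. on $\Omega=[0,1]^d$ with a bounded density. The $\xi_i$ are independent standard normal variables, independent of the design, and $\sigma>0$ is known. As in Lee and Lee (2022), the loss is the empirical norm $\|f\|_n^2=n^{-1}\sum_i f(X_i)^2$.

### 2.3 Function spaces

Let $0<p,q\le\infty$ and $s>d(1/p-1/2)_+$. Fix an orthonormal tensor-product Daubechies basis $(\psi_\lambda)$ of $L^2(\mathbb R^d)$ with regularity greater than $s+d+2d/\min(p,2)$. Its generators are supported in $[0,A]^d$ for an integer $A$. Level zero includes the scaling functions.

Let $\Lambda_j$ contain the indices of level $j$ whose support cube meets $\Omega$. Let $\Lambda_j^\circ$ contain those whose support cube lies in $\Omega$, and put $k_j=|\Lambda_j^\circ|$. Define
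$$f_\beta=\sum_{j\ge0}\sum_{\lambda\in\Lambda_j}\beta_\lambda\psi_\lambda\Big|_\Omega,\qquad
\mathcal B=\Big\{\beta:\ \big\|\big(2^{j(s+d/2-d/p)}\|(\beta_\lambda)_{\lambda\in\Lambda_j}\|_p\big)_{j}\big\|_q\le R\Big\}.$$
This sequence norm, minimized over representations of $f$, is equivalent to the usual quasi-norm of $B^s_{p,q}(\Omega)$ (Triebel, 2006, Theorem 1.64; DeVore and Sharpley, 1993).

A *rearrangement* $\beta^\pi$ permutes the coefficients within each $\Lambda_j^\circ$. It preserves $\mathcal B$. A *uniform rearrangement* uses independent uniform permutations at the different levels.

### 2.4 Sparse neural network

Let $f_\theta$ be a ReLU network with $L$ hidden layers of width $W$ and $T$ parameters in total. Given an integer $H=H_n$, the prior $\Pi$ is defined as follows. Draw $Z$ from a fixed Poisson law conditioned to be positive, and set
$$N=\lceil Z/(\log n)^2\rceil,\quad L=\lceil H\log n\rceil,\quad W=HN,\quad S=WL,\quad B=N^H .$$
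Select $S$ of the $T$ parameters uniformly at random. Draw them independently from a slab, and set the others to zero. We consider two slabs.

* The **uniform slab** is uniform on $[-B,B]$. This gives the prior in Theorem 2 of Lee and Lee (2022). In this case put $\tau=0$.
* The **rounded slab** has a parameter $\tau\in(0,1]$. It draws an integer $b\ge1$ with probability proportional to $b^{-4}2^{-\tau b}$, and then a uniform element of $2^{-b}\mathbb Z\cap[-B,B]$.

We always use the ordinary posterior, without tempering or clipping.

## 3 Main results

Put $\epsilon_n=n^{-s/(2s+d)}$. Let $P_\beta$ be the law of $\mathbb D_n$ when $f_0=f_\beta$, and let $P_\Pi$ be its marginal law under the prior. Assume throughout that
$$H_0\le H\le(\log n)^{1/10},$$
where $H_0$ is a sufficiently large constant depending on the class. A choice such as $H=\lceil\log\log n\rceil$ eventually satisfies this condition for every class.

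### Contraction rate

**Theorem 1.**

(a) *For the uniform slab and any $M_n\to\infty$,*
$$\sup_{\beta\in\mathcal B}\mathbb E_\beta\,\Pi\big(\|f_\theta-f_\beta\|_n>M_nH^2\epsilon_n\mid\mathbb D_n\big)\to0 .$$

(b) *For the rounded slab and all large $n$,*
$$\sup_{\beta\in\mathcal B}\mathbb E_\beta\int\|f_\theta-f_\beta\|_n^2\,d\Pi(\theta\mid\mathbb D_n)\le C\epsilon_n^2/\tau .$$

*Proof.* See Appendix C.10.

With constant $H$, part (a) gives the minimax rate. With $\tau=1$ and $H\to\infty$, part (b) gives it for all $(s,p,q,R)$ under a single prior.

### Minimax constant for prediction

By the chain rule, $\mathrm{KL}(P_\beta\|P_\Pi)$ is the sum over $i\le n$ of the Kullback–Leibler risks of the posterior predictive law of $y_i$ given $(X_i,\mathbb D_{i-1})$. The minimax value over all prediction methods is
$$\mathcal K_n^*(\mathcal B')=\inf_Q\sup_{\beta\in\mathcal B'}\mathrm{KL}(P_\beta\|Q).$$

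**Theorem 2.** *Suppose that the design is uniform, and use either slab. For all large $n$ and every nonempty $\mathcal B'\subset\mathcal B$ closed under rearrangements,*
$$\sup_{\beta\in\mathcal B'}\mathrm{KL}(P_\beta\|P_\Pi)\le\mathcal K_n^*(\mathcal B')+C\big(\tau+H^{-3}+(\log n)^{-1/5}\big)\,n\epsilon_n^2 .$$
*Moreover, $\mathcal K^*_n(\mathcal B)\asymp n\epsilon_n^2$. Hence, if $H\to\infty$ and $\tau\to0$,*
$$\frac{\sup_{\beta\in\mathcal B}\mathrm{KL}(P_\beta\|P_\Pi)}{\mathcal K_n^*(\mathcal B)}\to1 .$$

*Proof.* See Appendix C.11.

One may take $\mathcal B'$ to be the set of rearrangements of a single sequence. The network then matches a minimax predictor who knows the basis and the values of all coefficients, but not their positions.

### Exact radius of the posterior

Put $u_\lambda=\sqrt n\,\beta_\lambda/\sigma$, and let $\nu_j$ be the empirical law of $(u_\lambda)_{\lambda\in\Lambda_j^\circ}$. Define
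$$r_n(\beta)=\frac{\sigma^2}{n}\sum_j k_j\,\mathrm{mmse}(\nu_j),\qquad
\mathcal R_n^*=\inf_{\hat f}\sup_{\beta\in\mathcal B}\mathbb E_\beta\|\hat f-f_\beta\|_n^2 .$$
In the Gaussian sequence model, $r_n(\beta)$ is the risk of the oracle that applies the best scalar shrinkage function at each level. It is invariant under rearrangements.

**Theorem 3.** *Suppose that the design is uniform. Use the rounded slab with $H\to\infty$ and $\tau=1/H$, and fix $\eta>0$. For all large $n$ and every $\beta\in\mathcal B$, a uniform rearrangement satisfies*
$$\mathbb E_{\beta^\pi}\,\Pi\Big(\big|\,\|f_\theta-f_{\beta^\pi}\|_n^2-2r_n(\beta)\big|>\eta\epsilon_n^2\ \Big|\ \mathbb D_n\Big)\le\eta \tag{1}$$
*with probability at least $1-\exp(-n\epsilon_n^2/\log n)$. Furthermore,*
$$\epsilon_n^2\lesssim\sup_{\beta\in\mathcal B}r_n(\beta)\le(1+o(1))\,\mathcal R_n^* .$$
*Consequently, for every $\beta\in\mathcal B$ and almost every $\pi$, the fixed function $f_0=f_{\beta^\pi}$ satisfies*
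$$\Pi\big(\|f_\theta-f_0\|_n>(\sqrt2+\eta)\sqrt{\mathcal R_n^*}\ \big|\ \mathbb D_n\big)\to0\quad\text{in probability.}$$

*Proof.* See Appendix C.12.

The factor two reflects posterior sampling itself. Even under a correctly specified prior, a posterior draw has twice the mean squared error of the Bayes estimator.

## 4 Examples

**Example 1 (an explicit minimax constant).** Let $p=2$, $q=\infty$ and $v_j=nR^22^{-2js}/(\sigma^2k_j)$. The proof of Theorem 2 gives $\mathcal K_n^*(\mathcal B)=\sup_\beta\mathcal I+o(n\epsilon_n^2)$, with $\mathcal I$ defined in Appendix B. A Gaussian input maximizes $I(\mu)$ for a given second moment, and rescaled normal quantiles approach this maximum. Thus, when $H\to\infty$, the worst-case predictive risk of the Lee–Lee prior is
$$(1+o(1))\,\tfrac12\sum_jk_j\log(1+v_j).$$

**Example 2 (sparse coefficients).** At level $j$, give a fixed fraction $\varpi$ of the coefficients the values $\pm2^{-j(s+d/2)}$ in equal numbers, at random positions. Set the others to zero. With $t_j=\sqrt n\,2^{-j(s+d/2)}/\sigma$, the squared posterior radius in Theorem 3 is
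$$\frac{2\sigma^2}{n}\sum_jk_j\,\mathrm{mmse}\Big((1-\varpi)\delta_0+\tfrac\varpi2\delta_{t_j}+\tfrac\varpi2\delta_{-t_j}\Big)+o(\epsilon_n^2).$$
Each mmse is strictly below $\varpi t_j^2/(1+\varpi t_j^2)$, the value for the best linear shrinkage.

## 5 Conclusions

A sparse ReLU prior can be efficient to first order on Besov balls without being given a basis or a smoothness. Theorems 1 and 2 hold for every function in the ball. Theorem 3 uses the rounded slab and excludes a small set of arrangements. We do not know whether either restriction can be removed. The sharp constants are proved for uniform design and wavelet norms. We do not address posterior computation.

## Appendix A. Information bounds

From now on $n$ is large, $\ell=\log n$ and $m=n\epsilon_n^2$. Constants $c,C>0$ do not depend on $n,H,\tau$ or $\beta\in\mathcal B$. For a function $f$, put $\mathbf f=(f(X_i)/\sigma)_{i\le n}$. With $\mathbf y=(y_i/\sigma)_i$, the model is $\mathbf y=\mathbf f_0+\xi$.

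Define $J$ by $2^{Jd}\le m<2^{(J+1)d}$. Replace $p$ by $\min(p,2)$, using Hölder's inequality if $p>2$. Then every $\beta\in\mathcal B$ satisfies
$$\sum_{\lambda\in\Lambda_j}|u_\lambda|^p\le Cm\,2^{-\gamma(j-J)},\qquad\gamma=p(s+d/2)-d>0. \tag{2}$$

We use the following standard facts.

* **(F1)** $\mathbb E_Pg\le \mathrm{KL}(P\|Q)+\log\mathbb E_Qe^g$. In particular, $P(E)\le(\mathrm{KL}(P\|Q)+\log2)/\log(1/Q(E))$.
* **(F2)** A law $P$ can be coupled with $\mathcal N(v,\mathrm{Id})$ at mean squared distance at most $2\mathrm{KL}(P\|\mathcal N(v,\mathrm{Id}))$ (Talagrand, 1996). The squared distance between their means obeys the same bound.
* **(F3)** $\mathrm{mmse}(\mu)\le2I(\mu)$ for finitely supported $\mu$ (Guo et al., 2005), and $\mathrm{mmse}$ is weakly continuous (Wu and Verdú, 2012).
* **(F4)** If a string of length $k$ over $\mathcal A$ has empirical law $\nu$, it has at least $(k+1)^{-|\mathcal A|}e^{k\,\mathrm{Ent}(\nu)}$ distinct permutations (Cover and Thomas, 2006, Theorem 11.1.3).
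* **(F5)** If $v_i\in\mathbb R^k$ are i.i.d. with $\mathbb Ev_iv_i^\top=\mathrm{Id}$ and $|v_i|^2\le K$, then $\mathbb P(\|n^{-1}\sum v_iv_i^\top-\mathrm{Id}\|>\delta)\le2ke^{-n\delta^2/(3K)}$ for $0<\delta<1$ (Tropp, 2012).

**Lemma 1.** *Let $v\in\mathbb R^{\Lambda_j^\circ}$ satisfy $|v_\lambda|\le|u_\lambda|$, and let $\nu$ be its empirical law. Then*
$$k_jI(\nu)\le\kappa(v):=-\sum_\lambda\log\int e^{-(v_\lambda-t)^2/2}\,\nu(dt)\le Cm\,2^{-c|j-J|}.$$

**Lemma 2.** *Fix the design and use the rounded slab. Let $\mathbf y$ have any law $P$, and draw $\theta$ from the posterior. Then*
$$\tau\,\mathrm{Ent}(\theta)+\mathbb E\,\mathrm{KL}\big(P_{\mathbf y|\theta}\,\|\,\mathcal N(\mathbf f_\theta,\mathrm{Id})\big)\le \mathrm{KL}(P\|P_\Pi)+2\ell^2 .$$

## Appendix B. Coding by neural networks

We use two known results on networks.

* **(N1)** Let $s'>d(1/p'-1/2)_+$ and $\|g\|_{B^{s'}_{p',\infty}}\le\varrho$. For large $M$, some network approximates $g$ in $L^2(\Omega)$ within $C\varrho M^{-s'/d}$. It has depth at most $C\log M$ and at most $CM\log M$ nonzero parameters, each bounded by $C(1+\varrho)M^C$ (Suzuki, 2019, Proposition 1).
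* **(N2)** If two parameter vectors are bounded by $B\ge1$ and differ by at most $\delta$ in each entry, their networks differ on $\Omega$ by at most $\delta(L+1)(B(W+d+1))^{L+1}$. This follows by changing one layer at a time, as in the proof of Lemma 4 of Lee and Lee (2022).

### Reduction to a finite string

For constants $A_1,A_2$, put
$$\Delta=\lceil A_1\log\ell\rceil,\quad \bar u=\lceil\ell^{A_2}\rceil,\quad\Lambda=\bigcup_{|j-J|\le\Delta}\Lambda_j^\circ,\quad k=|\Lambda|\le m\ell^C .$$
Call $\lambda\in\Lambda$ *small* if $|u_\lambda|\le\bar u$. Set $\tilde u_\lambda=u_\lambda$ for small indices and $\tilde u_\lambda=0$ otherwise. Define
$$f^{\rm rem}=f_\beta-\sigma n^{-1/2}\sum_{\lambda\in\Lambda}\tilde u_\lambda\psi_\lambda .$$

**Lemma 3.** *The constants $A_1,A_2$ can be chosen so that the following holds. All but $m/\ell^3$ indices in $\Lambda$ are small. Some network $f^*$, of depth at most $C\ell$ and with at most $m/\ell^5$ nonzero parameters bounded by $n^C$, satisfies $n\|f^*-f^{\rm rem}\|_{L^2}^2\le m/\ell^2$.*

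Let $a=1/\lceil\ell^3\bar u^2k/m\rceil$ and $\mathcal A=a\mathbb Z\cap[-\bar u,\bar u]$. Then
$$ak\bar u^2\le m/\ell^3,\qquad|\mathcal A|\le\ell^C. \tag{3}$$
Round $\tilde u$ toward zero to obtain $z\in\mathcal A^\Lambda$. Let $\hat\mu_j$ be its empirical law at level $j$, and put
$$\mu_j=(1-a)\hat\mu_j+a\,\mathrm{Unif}(\mathcal A),\qquad \mu=\bigotimes_j\mu_j^{\otimes k_j},\qquad\mathcal I=\sum_{|j-J|\le\Delta}k_jI(\mu_j).$$
For $Y\in\mathbb R^\Lambda$, let $\rho_Y(w)\propto e^{-|Y-w|^2/2}\mu(w)$ be the product posterior on $\mathcal A^\Lambda$. Define
$$\iota_Y(w)=\log\frac{\rho_Y(w)}{\mu(w)},\qquad D=\mathrm{KL}(\rho_Y\|\mu),\qquad V=\int|w-z|^2\,\rho_Y(dw).$$
Each of these is a sum over coordinates. Every summand of $\iota_Y$ is at most $\bar\iota=\log(|\mathcal A|/a)\le C\log\ell$.

**Lemma 4.** *We have $k_jI(\mu_j)\le Cm2^{-c|j-J|}+m/\ell^2$, so $\mathcal I\le Cm$. If $Y=z$, then $D+V\le Cm$. If $Y=z+\zeta$ with $\zeta$ standard normal, then*
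$$|\mathbb E\,\iota_Y(z)-\mathcal I|\le m/\ell,\qquad\mathbb ED\le\mathcal I+m/\ell,\qquad\mathbb EV\le Cm .$$

### Compression and prior mass

Partition $\Lambda$ into *channels* according to level, generator and translation modulo $A$. There are at most $C\Delta$ channels. Within a channel the support cubes tile a box, and we order them lexicographically.

Put $Q_0=\lceil\ell k/m\rceil$ and $Q=\lceil\ell\rceil Q_0$. A *dictionary* is a set of at most $\sqrt m$ nonempty strings over $\mathcal A$, called *phrases*, each of length at most $Q$. Let $t$ be the smallest total number of phrases from one dictionary needed to write every channel of $w$ as a concatenation. Define $\mathrm{len}(w)=\frac t2\log m$.

**Lemma 5.** *For every $Y$ there is $w\in\mathcal A^\Lambda$ such that*
$$\mathrm{len}(w)\le D+\ell^{-1/5}(D+m),\qquad\iota_Y(w)\ge D-\ell^{-1/5}(D+m),\qquad|w-z|^2\le4V .$$

Let $J'$ be the least integer with $2^{J'-J-\Delta}\ge\bar u/a$. Given the design, choose $\omega\in[0,1)$ so that all coordinates of all $2^{J'}X_i+\omega$ are at distance at least $1/(3nd)$ from $\mathbb Z$. The excluded values of $\omega$ have measure at most $2/3$. Put $\tilde X_i=2^{-J'}\lfloor2^{J'}X_i+\omega\rfloor$, and define the $n\times k$ matrices
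$$\Psi=n^{-1/2}(\psi_\lambda(X_i)),\qquad\tilde\Psi=n^{-1/2}(\psi_\lambda(\tilde X_i)).$$
The generators are Lipschitz and the supports at each level have bounded overlap. Hence
$$|(\tilde\Psi-\Psi)w|\le C\bar u\,2^{(J+\Delta)d/2}\,2^{J+\Delta-J'}\le Ca\sqrt k\qquad(w\in\mathcal A^\Lambda). \tag{4}$$

**Lemma 6.** *For either slab, every design and every $w\in\mathcal A^\Lambda$,*
$$-\log\Pi\big(|\mathbf f_\theta-\mathbf f^*-\tilde\Psi w|\le1/n\big)\le(1+\tau+CH^{-3})\,\mathrm{len}(w)+C\ell^{-1/2}(\mathrm{len}(w)+m).$$

**Lemma 7.** *For bounded design density, $\mathrm{KL}(P_\beta\|P_\Pi)\le Cm$. For uniform design,*
$$\mathrm{KL}(P_\beta\|P_\Pi)\le(1+\tau)\mathcal I+C(H^{-3}+\ell^{-1/5})m .$$

### Converse and radius

Suppose now that the design is uniform, and put $G=\Psi^\top\Psi$. Since $\sum_{\lambda\in\Lambda}\psi_\lambda^2\le Ck$, fact (F5) shows that $\mathcal G=\{\|G-\mathrm{Id}\|\le n^{-c}\}$ has probability at least $1-e^{-n^c}$, for some $c>0$. On $\mathcal G$, the matrix $\bar\Psi=\Psi G^{-1/2}$ has orthonormal columns and $\|\bar\Psi-\Psi\|\le n^{-c}$. Given the design, $\zeta=\bar\Psi^\top\xi$ is standard normal.

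Let $U_0$ be the uniform law on rearrangements that permute only the small indices of each level. Let $\pi\sim U$ be independent of the design and the noise, where $U\le e^{m/\ell}U_0$. Take $f_0=f_{\beta^\pi}$. Then $z$ and $\tilde u$ are random, while $f^{\rm rem}$, $\mu_j$ and $\mathcal I$ are not. On $\mathcal G$,
$$\hat Y:=\bar\Psi^\top(\mathbf y-\mathbf f^{\rm rem})=G^{1/2}\tilde u+\zeta=z+\zeta+e_0,\qquad|e_0|\le Ca\sqrt k. \tag{5}$$

**Lemma 8.** *For every design in $\mathcal G$,*
$$I(\pi;\mathbf y)\ge\mathcal I-Cm/\ell+\mathbb E\,\mathrm{KL}(P_{z|\mathbf y}\|\rho_{\hat Y}).$$
*Also, for any set of levels in $\Lambda$, the restrictions of $z$ and $z+\zeta$ to those levels have mutual information at least $\sum_jk_jI(\mu_j)-Cm/\ell$, the sum running over that set.*

In the last lemma the design is conditioned to lie in $\mathcal G$. Information quantities are computed given the design and then averaged.

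**Lemma 9.** *Let $\beta$ and $U$ vary with $n$. Let $\mathbf f\in\mathbb R^n$ be a randomized function of the data such that*
$$\mathbb E\,\mathrm{KL}\big(P_{\mathbf y|\mathbf f}\|\mathcal N(\mathbf f,\mathrm{Id})\big)=o(m),\qquad I(\mathbf f;\mathbf y)\le\mathcal I+o(m). \tag{6}$$
*Then $\mathbb E\big|\,|\mathbf f-\mathbf f_0|^2-2nr_n(\beta)/\sigma^2\big|=o(m)$.*

## Appendix C. Proof of theorems

### C.1 Proof of Lemma 1

The logarithm of a sum of exponentials is convex. Jensen's inequality therefore gives
$$\mathrm{KL}\big(\mathcal N(x,1)\|\nu*\mathcal N(0,1)\big)=-\mathbb E\log\int e^{(t-x)\zeta-(t-x)^2/2}\nu(dt)\le-\log\int e^{-(t-x)^2/2}\nu(dt). \tag{7}$$
Summing over $x=v_\lambda$ proves the first inequality.

Let $t\sim\nu$, let $[t]$ be its integer part toward zero, and put $M=\mathbb E|t|^p$. We may assume $M>0$. Restrict the integral in $\kappa(v)$ to $\{[t]=[v_\lambda]\}$ and apply Jensen's inequality. This gives
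$$\kappa(v)/k_j\le\mathrm{Ent}([t])+\mathbb E\,\mathrm{Var}(t\mid[t])\le\mathrm{Ent}([t])+\min(M,1).$$
Put $M'=\min(M,1/2)$. Bound the entropy by the cross-entropy with the law giving mass $1-M'$ to zero and mass $3M'/(\pi^2h^2)$ to each integer $h\ne0$. Then
$$\mathrm{Ent}([t])\le2M'+2M'\log(4/M')+\tfrac2p\log(1+M).$$
Thus $\kappa(v)\le C_\alpha k_jM^\alpha$ for every $\alpha\in(0,1)$. By (2), this is at most $Cm2^{(j-J)(d(1-\alpha)-\gamma\alpha)}$. Take $\alpha$ near one if $j>J$, and near zero otherwise. ∎

### C.2 Proof of Lemma 2

The prior is discrete. Put $\alpha=1/(1+\tau)\ge1/2$, so that $\alpha\tau=1-\alpha$. The mass function $g$ of the slab satisfies
$$\sum_xg(x)^\alpha\le\sum_b(2b^{-4}2^{-\tau b})^\alpha(3B2^b)^{1-\alpha}\le CB .$$
Hence $\Sigma:=\sum_\theta\Pi(\theta)^\alpha\le\sum_N\Pi(N)^{1/2}(CTB)^S$. Here $S\log(CTB)\le CH^3N\ell\log(N\ell)$. For $N\ge2$, the Poisson tail gives $-\log\Pi(N)\ge cN\ell^2\log(N\ell)$. Since $H^3\le\ell^{3/10}$, we get $\log\Sigma\le\ell^2$.

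Let $\Pi'=\Pi^\alpha/\Sigma$. By (F1),
$$\tau\,\mathrm{Ent}(\theta)\le\tau\,\mathbb E\log(1/\Pi'(\theta))\le\mathrm{KL}(P_\theta\|\Pi)+(1+\tau)\log\Sigma .$$
The actual and the Bayesian joint laws of $(\theta,\mathbf y)$ share the conditional law of $\theta$ given $\mathbf y$. The chain rule thus gives
$$\mathrm{KL}(P\|P_\Pi)=\mathrm{KL}(P_\theta\|\Pi)+\mathbb E\,\mathrm{KL}\big(P_{\mathbf y|\theta}\|\mathcal N(\mathbf f_\theta,\mathrm{Id})\big).$$
Combine the last two displays. ∎

### C.3 Proof of Lemma 3

Fix $\delta>0$ small and $p'<p$ close to $p$, so that $s-\delta>d(1/p'-1/2)$. Split $f^{\rm rem}$ into three parts.

* The levels below $J-\Delta$ have $B^{s+\delta}_{p,\infty}$ norm at most $C2^{\delta(J-\Delta)}$.
* The levels above $J+\Delta$ have $B^{s-\delta}_{p,\infty}$ norm at most $C2^{-\delta(J+\Delta)}$.
* The remaining indices are on the boundary or are not small. By (2), at level $j$ they number at most $\phi2^{jd}$, where $\phi=C(2^{-(J-\Delta)}+2^{(\gamma+d)\Delta}\bar u^{-p})$. By Hölder's inequality, this part has $B^s_{p',\infty}$ norm at most $C\phi^{1/p'-1/p}$.

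Apply (N1) to each part with $M=\lfloor m/\ell^7\rfloor$, and add the three networks. Since $m^{-s/d}=\epsilon_n$, the error is at most
$$C\epsilon_n\,\ell^{7(s+\delta)/d}\big(2^{-\delta\Delta}+\phi^{1/p'-1/p}\big).$$
At most $Cm2^{\gamma\Delta}\bar u^{-p}$ indices of $\Lambda$ are not small. Choose $A_1$ large, and then $A_2$ large. ∎

### C.4 Proof of Lemma 4

For $t\in\mathcal A$, let $F_j(t)=\mathrm{KL}(\mathcal N(t,1)\|\mu_j*\mathcal N(0,1))$. Then $0\le F_j\le\bar\iota$ and $I(\mu_j)=\int F_j\,d\mu_j$. Therefore
$$\Big|k_jI(\mu_j)-\sum_{\lambda\in\Lambda_j^\circ}F_j(z_\lambda)\Big|\le ak_j\bar\iota .$$
By (7) and $\mu_j\ge(1-a)\hat\mu_j$, the sum is at most $\kappa(z|_{\Lambda_j^\circ})+2ak_j$. Lemma 1 and (3) give the first claim.

If $Y=z$, then $\iota_Y(w)=\iota_Y(z)-|w-z|^2/2$. Thus
$$D+V/2=\iota_Y(z)\le\sum_j\kappa(z|_{\Lambda_j^\circ})+2ak\le Cm .$$

If $Y=z+\zeta$, then $\mathbb E\,\iota_Y(z)=\sum_{j,\lambda}F_j(z_\lambda)$, which was estimated above. The summands of $D$ and $V$ are nonnegative, and $\hat\mu_j\le\mu_j/(1-a)$. Hence
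$$\mathbb ED\le\frac{\mathcal I}{1-a},\qquad\mathbb EV\le\frac2{1-a}\sum_jk_j\,\mathrm{mmse}(\mu_j).$$
Now use (F3). ∎

### C.5 Proof of Lemma 5

*Blocks.* Cut each channel into consecutive blocks. Close a block when its share of $D$ reaches $\sqrt\ell$, when its length reaches $Q_0$, or when the channel ends. There are at most $C(D+m)/\sqrt\ell$ blocks. A subscript $b$ denotes restriction to a block, so $D_b\le\sqrt\ell+\bar\iota$.

For $x\le\bar\iota$ we have $x^2\le(2+\bar\iota)(e^{-x}-1+x)$. For each coordinate summand $\iota_\lambda$, the variable $e^{-\iota_\lambda}$ has mean one under $\rho_Y$. So the variance of $\iota_b$ is at most $(2+\bar\iota)D_b$. Put $\delta=\ell^{0.27}$. By the inequalities of Chebyshev and Markov, the set
$$E_b=\{w_b:\ |\iota_b(w_b)-D_b|\le\delta,\ \ |w_b-z_b|^2\le4V_b\}$$
has $\rho_Y$-probability at least $1/2$. Its $\mu$-probability is therefore at least $\frac12e^{-D_b-\delta}$.

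*Codebooks.* Classify the blocks by level, length and $h=\lceil D_b\rceil$. There are at most $\ell^C$ classes. For each class, draw a list of $\lceil4\ell e^{h+\delta}\rceil$ independent strings from the corresponding product of $\mu_j$. The list misses a given $E_b$ with probability at most $n^{-2}$. So some choice of lists meets every $E_b$. Choose $w_b\in E_b$ from the list of its class. Summing over blocks gives the claims about $\iota_Y(w)$ and $|w-z|^2$.

*Dictionary.* Give each list entry the weight $h+2\delta$, which lies in $[1,3\sqrt\ell]$. The sum of $e^{-\text{weight}}$ over all entries is at most $\ell^Ce^{-\delta}\le1/2$. Take as phrases all nonempty concatenations of entries with total weight at most $\frac12\log m$. They have length at most $Q$, and their number is at most $\sqrt m\sum_{r\ge1}2^{-r}=\sqrt m$.

Merge consecutive blocks greedily into phrases. Each phrase, except the last of a channel, has weight above $\frac12\log m-3\sqrt\ell$. The number $t$ of phrases thus satisfies
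$$(t-C\Delta)\big(\tfrac12\log m-3\sqrt\ell\big)\le D+C\ell^{-0.23}(D+m).$$
Since $\log m\asymp\ell$, the bound on $\mathrm{len}(w)$ follows. ∎

### C.6 Proof of Lemma 6

We use three elementary constructions. A number is carried through a layer by $x=x_+-(-x)_+$. A *table*, meaning any function on $M$ consecutive integers, is computed by piecewise linear interpolation with one hidden layer and $O(M)$ parameters. Finally, the ramp $(x/\delta+1)_+-(x/\delta)_+$ equals $1\{x\ge0\}$ outside $(-\delta,0)$. Extracting binary digits with such ramps computes $\tilde X_i$ from $X_i$ exactly. It also computes quotients and remainders of integers up to $n$. This takes depth and size $O(\ell)$, with weights at most $n^C$.

**Step 1: addresses.** For each channel, integer arithmetic finds the position $i\ge1$ of the half-open support cube containing $\tilde X$, with $i=0$ if there is none. It also finds the offset of $\tilde X$ in that cube, which takes at most $\ell^C$ values, and the residue of $i$ modulo $Q'=L_0Q$. Here $L_0=\lfloor L/10\rfloor$.

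**Step 2: words.** Write $w$ with $t$ phrases, where $\mathrm{len}(w)=\frac t2\log m$. Within each channel, group consecutive phrases into runs of $L_0$, the last run possibly being shorter. There are $n_0\le t/L_0+C\Delta$ runs. Each covers an interval $[i_-,i_+]$ of at most $Q'$ positions.

Number the pairs (phrase, starting position modulo $Q'$) by $1,\dots,K-1$, where $K\le\sqrt m\,Q'+1$. Let $0$ denote the empty phrase. A run is then a sequence of digits $\alpha_1,\dots,\alpha_{L_0}$. Associate with it the interval
$$\mathcal W=[x,\ x+(2K)^{-L_0}]\subset[0,1],\qquad x=\sum_{h=1}^{L_0}2\alpha_h(2K)^{-h}.$$

**Step 3: decoding.** Every $x'\in\mathcal W$ satisfies $2Kx'\in[2\alpha_1,2\alpha_1+1]$. The staircase
$$\chi(y)=\sum_{h=1}^{K-1}\big[(y-2h+1)_+-(y-2h)_+\big]$$
therefore gives $\chi(2Kx')=\alpha_1$. The number $2Kx'-2\alpha_1$ lies in the interval associated with the remaining digits. So $2L_0$ layers recover all digits exactly.

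For each digit, a table indexed by the digit and by $i\bmod Q'$ returns the entry of that phrase at position $i$, or zero if the phrase does not cover $i$. This is unambiguous because the positions of a run have distinct residues. The sum of these outputs is the required coefficient $w_\lambda$. A last table, indexed by $w_\lambda$ and the offset, returns $\sigma n^{-1/2}w_\lambda\psi_\lambda(\tilde X)$. The input $x'=0$ gives the output zero.

One decoder serves all runs of a channel. The decoders together have at most $\sqrt m\,\ell^C$ parameters.

**Step 4: memory.** For each run use three units,
$$h_-=(i_--\tfrac12-i)_+,\qquad h_+=(i-i_+-\tfrac12)_+,\qquad h=(b-4h_--4h_+)_+ ,$$
and add $vh$ to an accumulator that feeds the decoder of the channel. This takes eight parameters.

Allow the six parameters other than $b$ and $v$ to vary by $n^{-2}$. Allow any $v\in[1,2]$ and any $b\in\mathcal W/v$. If $i\in[i_-,i_+]$, both $h_\pm$ vanish and $vh=vb\in\mathcal W$. Otherwise one of $h_\pm$ is at least $1/3$, and $h=0$. The decoder thus gives the exact answer throughout this parameter set. Only one parameter per run needs high precision.

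Spread the runs evenly over $L_0$ consecutive starting layers. Add $f^*$ to the outputs of the channels, and carry the result to the last layer. The depth needed is $3L_0+C\ell\le L$, since $H\ge H_0$. The normalized output vector is exactly $\mathbf f^*+\tilde\Psi w$. Apart from the $8n_0$ memory parameters, at most $2m/\ell^5$ parameters are used, all bounded by $n^C$.

**Step 5: prior probability.** Take
$$N=\big\lceil20n_0/(HL_0)+20m/\ell^5\big\rceil\le n .$$
Then $B$ exceeds all the magnitudes above by at least one, since $H\ge H_0$. At most half of each layer and fewer than $S$ parameters are used. Complete the used parameters to a set of size $S$ with weights entering unused units. These do not affect the output. The negative log-probability of this $N$ and this set is at most
$$CN\ell^3+S\log T\le CN\ell^3\le CH^{-3}\,\mathrm{len}(w)+Cm/\ell^2. \tag{8}$$

Either slab gives mass at least $n^{-CH}\delta^{1+\tau}$ to a closed subinterval of $[-B,B]$ of length $\delta\in[e^{-\ell^3},1]$. For the rounded slab, use one grid point at precision $\max(1,\lceil\log_2(1/\delta)\rceil)$. Conditioning on each $v$, the memory constraints therefore cost at most
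$$n_0\big[CH\ell+(1+\tau)L_0\log(2K)\big]\le(1+\tau+C\ell^{-1/2})\,\mathrm{len}(w)+\ell^C. \tag{9}$$
Here we used $\log(2K)\le\frac12\log m+C\log\ell$ and $L_0\asymp H\ell$.

Finally, require the other used parameters to lie within $e^{-CH^2\ell^2}$ of their values. By (N2), for large $C$ this moves $\mathbf f_\theta$ by at most $1/n$. The cost is at most $CH^2\ell^2\cdot m/\ell^5\le m/\ell^2$. Add this to (8) and (9). ∎

### C.7 Proof of Lemma 7

Put $\mathbf r=\mathbf f^*-\mathbf f^{\rm rem}$, so that $\mathbb E|\mathbf r|^2\le Cm/\ell^2$. Let $\mathrm{cost}(w)$ be the bound in Lemma 6, and put $h=\mathbf r+\tilde\Psi w-\Psi\tilde u$. Restricting the marginal likelihood to the event in Lemma 6 gives
$$\log\frac{dP_\beta}{dP_\Pi}\le\mathrm{cost}(w)-\langle\xi,h\rangle+\frac{|h|^2}2+\frac{|\xi|+|h|+1}n. \tag{10}$$
This holds for all $w$ simultaneously, so $w$ may depend on the data.

*Bounded design density.* Apply Lemma 5 with $Y=z$. Then $w$ is deterministic, and Lemma 4 gives $\mathrm{cost}(w)+|w-z|^2\le Cm$. Since $\mathbb E|\Psi v|^2\le C|v|^2$, inequality (4) gives $\mathbb E|h|^2\le Cm$. Also $\mathbb E[\langle\xi,h\rangle\mid X]=0$. This proves the first claim.

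*Uniform design.* Off $\mathcal G$, keep that choice of $w$. Since $|h|^2\le2|\mathbf r|^2+n^C$, the complement of $\mathcal G$ contributes at most $Cm/\ell^2$.

On $\mathcal G$, apply Lemma 5 with $Y=z+\zeta$. Write $h=\bar\Psi(w-z)+\mathbf r+e$, where
$$e=(\tilde\Psi-\Psi)w+(\Psi-\bar\Psi)(w-z)+\Psi(z-\tilde u),\qquad|e|\le Ca\sqrt k .$$
The vector $e$ lies in the column space of $(\Psi,\tilde\Psi)$. That space has dimension at most $2k$ and does not depend on $\xi$. So $e$ changes the expectation of (10) by at most $Ca\bar uk\le m/\ell$.

The terms involving $\mathbf r$ contribute at most $Cm/\ell$. Indeed, $\langle\xi,\mathbf r\rangle$ has conditional mean zero, and $\mathbb E|w-z|^2\le4\mathbb EV\le Cm$.

For the main term, note that
$$-\langle\zeta,w-z\rangle+\tfrac12|w-z|^2=\iota_Y(z)-\iota_Y(w).$$
By Lemmas 5 and 6,
$$\mathrm{cost}(w)+\iota_Y(z)-\iota_Y(w)\le\iota_Y(z)+(\tau+CH^{-3})D+C\ell^{-1/5}(D+m).$$
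Take expectations and apply Lemma 4. ∎

### C.8 Proof of Lemma 8

Fixing the positions that are not small reduces the number of arrangements of $z$ by a factor of at most $k^{m/\ell^3}$. By (F4), (3) and $U\le e^{m/\ell}U_0$, the mass function of $z$ satisfies $P(z)\le e^{Cm/\ell}\mu(z)$. Hence
$$I(\pi;\mathbf y)\ge\mathbb E\log\frac{P(z\mid\mathbf y)}{P(z)}\ge\mathbb E\,\mathrm{KL}(P_{z|\mathbf y}\|\rho_{\hat Y})+\mathbb E\,\iota_{\hat Y}(z)-Cm/\ell .$$
Each partial derivative of $Y\mapsto\iota_Y(z)$ is bounded by $2\bar u$. By (5), replacing $\hat Y$ with $z+\zeta$ changes $\iota$ by at most $Ca\bar uk$. Lemma 4 now gives the first claim. For the second, repeat the argument on the chosen levels, with $z+\zeta$ as the observation. ∎

### C.9 Proof of Lemma 9

Mutual information is at most the average divergence from any fixed law. Lemma 7, applied to the uniform slab with $H\to\infty$, thus gives $I(\pi;\mathbf y)\le\mathcal I+o(m)$. By Lemma 8,
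$$\mathbb E\,\mathrm{KL}(P_{z|\mathbf y}\|\rho_{\hat Y})=o(m). \tag{11}$$
Fix an integer $h$, and call the levels with $|j-J|\le h$ *central*. Let $P_1$ project onto the central columns of $\bar\Psi$. We write $\eta_h$ for any quantity with $\lim_{h\to\infty}\limsup_n\eta_h=0$.

**Step 1: central levels.** By (6) and (F2), there is a coupling
$$\mathbf y=\mathbf f+\xi'+e,\qquad\mathbb E|e|^2=o(m),$$
in which $\xi'$ is standard normal and independent of $(\mathbf f,X)$. Put $x=\bar\Psi^\top(\mathbf f-\mathbf f^{\rm rem})$ and $\zeta'=\bar\Psi^\top\xi'$. Then
$$\hat Y=z+\zeta+e_0=x+\zeta'+\bar\Psi^\top e. \tag{12}$$

Fix the offset $j-J$ of a central level. By (2), the laws $\nu_j$ are tight. It suffices to work along a subsequence on which $\nu_j$ converges weakly to a law $\nu$. Then $\hat\mu_j$ and $\mu_j$ also converge to $\nu$.

Let $\Gamma_n$ be the empirical law of $(z_\lambda,\hat Y_\lambda,x_\lambda)$ at level $j$. By (12), these random measures are tight. Let $\Gamma$ be a limit in distribution. Almost surely, $(z,Y,x)\sim\Gamma$ has the following three properties.

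1. $(z,Y-z)$ has law $\nu\otimes\mathcal N(0,1)$.
2. $Y-x$ is standard normal and independent of $x$.
3. Given $(Y,x)$, the law of $z$ is proportional to $e^{-(Y-t)^2/2}\nu(dt)$.

The first two follow from (12) and the law of large numbers, applied conditionally on $z$ and on $(\mathbf f,X)$ respectively.

For the third, the conditional law of the vector $z$ given $(\mathbf y,\mathbf f)$ is $P_{z|\mathbf y}$. Suppose it were the product law $\rho_{\hat Y}$. Then, for bounded continuous $\varphi$, Hoeffding's inequality would put $\int\varphi\,d\Gamma_n$ within any fixed distance of its conditional mean, except with probability $2e^{-cm}$. By (11) and (F1), the same deviation has probability $o(1)$ under the actual law. Finally, the scalar posterior expectations of $\varphi$ under $\mu_j$ converge locally uniformly to those under $\nu$.

By properties 1 and 2 and characteristic functions, $x\sim\nu$. With property 3, $x$ and $z$ are independent draws from the same posterior given $Y$. So $\Gamma$ is deterministic and
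$$\int(x-z)^2\,d\Gamma=2\,\mathrm{mmse}(\nu).$$
By (12), the vector $x-z$ equals $\zeta-\zeta'$ up to an error with mean squared norm $o(m)$. This gives uniform integrability of its squared coordinates. Therefore $k_j^{-1}\sum_\lambda(x_\lambda-z_\lambda)^2\to2\,\mathrm{mmse}(\nu)$ in $L^1$. Since $\bar\Psi^\top(\mathbf f-\mathbf f_0)=x-z-e_0$, fact (F3) yields
$$\mathbb E\Big|\,|P_1(\mathbf f-\mathbf f_0)|^2-2\sum_{|j-J|\le h}k_j\,\mathrm{mmse}(\nu_j)\Big|=o(m). \tag{13}$$

**Step 2: little information remains for the other directions.** Let $z'$ and $Y'$ be the central parts of $z$ and $z+\zeta$, of dimension $k'$. Put $\xi^\perp=(\mathrm{Id}-P_1)\xi$.

By (12), a function of $\mathbf f$ predicts $Y'$ with mean squared error $k'+o(m)$. The differential entropy of $Y'$ given $\mathbf f$ is thus at most $\frac{k'}2\log(2\pi e)+o(m)$. By Lemmas 8 and 4,
$$I(\mathbf f;Y')\ge I(z';Y')-o(m)\ge\mathcal I-\eta_hm .$$
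The vectors $Y'$ and $\xi^\perp$ are independent, and $\mathbf f$ depends on them only through $\mathbf y$. Hence
$$I(\mathbf f;Y')+I(\mathbf f;\xi^\perp)\le I(\mathbf f;Y',\xi^\perp)\le I(\mathbf f;\mathbf y).$$
With (6), this gives
$$I(\mathbf f;\xi^\perp)\le\eta_hm. \tag{14}$$

**Step 3: error in the other directions.** Let $\mathcal T$ be the set of $\lambda\in\Lambda$ at levels above $J+h$ with $|\tilde u_\lambda|>1$. Its size $n_j$ at level $j$ is deterministic, and $n_j\le Cm2^{-\gamma(j-J)}$ by (2). Thus
$$|\mathcal T|\le\eta_hm,\qquad\mathrm{Ent}(\mathcal T)\le\sum_jn_j\log(ek_j/n_j)\le\eta_hm .$$
Enlarge the range of $P_1$ by adding $\mathbf f^{\rm rem}$ and the columns of $\Psi$ that have level below $J-h$ or index in $\mathcal T$. Let $P_2$ project onto the orthogonal complement of the enlarged space. Then $P_0=\mathrm{Id}-P_1-P_2$ is a projection of rank at most $\eta_hm$. Since $u^2\le|u|^p$ for $|u|\le1$, inequality (2) gives
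$$|P_2\mathbf f_0|^2\le C\|\Psi-\bar\Psi\|^2\bar u^2k+C\sum_{j>J+h}\sum_{\lambda\in\Lambda_j}|u_\lambda|^p\le\eta_hm .$$

Conditioning also on $\mathcal T$ increases the divergence in (6) by $I(\mathbf y;\mathcal T\mid\mathbf f)\le\mathrm{Ent}(\mathcal T)$. So (F2) gives a new coupling
$$\mathbf f-\mathbf f_0=\xi-\xi''-e'',\qquad\mathbb E|e''|^2\le\eta_hm,$$
with $\xi''$ standard normal and independent of $(\mathbf f,\mathcal T,X)$. Both $\xi$ and $\xi''$ are independent of $P_0$. Hence $\mathbb E|P_0(\mathbf f-\mathbf f_0)|^2\le\eta_hm$.

The vector $v=P_2\mathbf f$ is a square-integrable function of $(\mathbf f,\mathcal T,X)$. Therefore
$$\mathbb E|v|^2=\mathbb E\big\langle v,\ P_2\mathbf f_0+\mathbb E[\xi^\perp\mid\mathbf f,\mathcal T,X]-e''\big\rangle .$$
By (F2) and (14), the conditional expectation has mean squared norm at most $2I(\mathbf f,\mathcal T;\xi^\perp)\le\eta_hm$. The Cauchy–Schwarz inequality gives $\mathbb E|v|^2\le\eta_hm$.

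We have shown that $\mathbb E|(\mathrm{Id}-P_1)(\mathbf f-\mathbf f_0)|^2\le\eta_hm$. By Lemma 1 and (F3), the noncentral levels contribute at most $\eta_hm$ to $nr_n(\beta)/\sigma^2$. Combine these bounds with (13), and let $h\to\infty$. ∎

### C.10 Proof of Theorem 1

(a) We may assume $1\le M=M_n\le\ell$. Draw $\theta$ from the posterior, and put $h=\mathbf f_\theta-\mathbf f_\beta$. Let $N^*=\lceil C_1M^2m/\ell^3\rceil$ with $C_1$ large. Under the Bayesian joint law of $(\theta,\mathbb D_n)$, each of the events
$$N\le N^*,\qquad\langle\mathbf y-\mathbf f_\theta,h\rangle\ge-M\sqrt{2m}\,|h|$$
fails with probability at most $e^{-M^2m}$, by the Poisson and Gaussian tail bounds. The actual joint law has divergence $\mathrm{KL}(P_\beta\|P_\Pi)\le Cm$ from the Bayesian one, by Lemma 7. By (F1), both events hold with actual probability at least $1-C/M^2$.

Count the supports and discretize the parameters using (N2). The vectors $\mathbf f_\theta$ with $N\le N^*$ then have a $1/n$-net of log-cardinality at most $K=CH^4M^2m$. By a Gaussian union bound, with probability tending to one all these networks satisfy
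$$\langle\xi,h\rangle\le2\sqrt K\,(|h|+1)+1 .$$
Since $|h|^2=\langle\xi,h\rangle-\langle\mathbf y-\mathbf f_\theta,h\rangle$, we obtain $|h|\le CMH^2\sqrt m$. The constant can be absorbed into the arbitrary sequence $M_n$.

(b) Given the design,
$$\mathbf f_\theta-\mathbf f_\beta=\mathbb E[\xi\mid\theta]-\mathbb E[\mathbf y-\mathbf f_\theta\mid\theta].$$
By (F2), the first term has mean squared norm at most $2I(\theta;\xi)\le2\,\mathrm{Ent}(\theta)$. The second has mean squared norm at most $2\mathbb E\,\mathrm{KL}(P_{\mathbf y|\theta}\|\mathcal N(\mathbf f_\theta,\mathrm{Id}))$. Lemmas 2 and 7 give $\mathbb E|\mathbf f_\theta-\mathbf f_\beta|^2\le Cm/\tau$. ∎

### C.11 Proof of Theorem 2

Take $\beta\in\mathcal B'$ and $U=U_0$. For every law $Q$, Lemma 8 gives
$$\sup_{\beta'\in\mathcal B'}\mathrm{KL}(P_{\beta'}\|Q)\ge\mathbb E_\pi\mathrm{KL}(P_{\beta^\pi}\|Q)\ge I(\pi;\mathbb D_n)\ge\mathcal I-Cm/\ell .$$
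Thus $\mathcal I\le\mathcal K_n^*(\mathcal B')+Cm/\ell$. Lemma 7 and $\mathcal I\le Cm$ now give the stated inequality, as well as $\mathcal K_n^*(\mathcal B)\le Cm$.

For the lower bound, let $u_\lambda=\pm c$ in nearly equal numbers on $\Lambda_J^\circ$, and let all other coefficients vanish. For small $c$ this sequence lies in $\mathcal B$. Both $\mu_J$ and $\nu_J$ converge weakly to $\frac12(\delta_c+\delta_{-c})$. By (F3), $\mathcal I\gtrsim m$ and $r_n(\beta)\gtrsim\epsilon_n^2$. ∎

### C.12 Proof of Theorem 3

Suppose that, for infinitely many $n$ and some $\beta\in\mathcal B$ depending on $n$, inequality (1) fails with probability above $e^{-m/\ell}$. Condition on the whole rearranged sequence except the order of its small coefficients. This expresses the uniform rearrangement as a mixture of laws $U_0$. One of them gives the failure event probability above $e^{-m/\ell}$. Let $U$ be that law conditioned on failure, so that $U\le e^{m/\ell}U_0$.

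Let $P_U$ be the marginal law of the data. Since $H^{-3}+\ell^{-1/5}=o(\tau)$, Lemmas 7 and 8 give
$$\mathrm{KL}(P_U\|P_\Pi)=\mathbb E_\pi\mathrm{KL}(P_{\beta^\pi}\|P_\Pi)-I(\pi;\mathbb D_n)\le\tau\mathcal I+o(\tau m).$$
The bound persists when the design is conditioned on $\mathcal G$. By Lemma 2, a posterior draw satisfies
$$\mathrm{Ent}(\theta\mid X)\le\mathcal I+o(m),\qquad\mathbb E\,\mathrm{KL}\big(P_{\mathbf y|\theta}\|\mathcal N(\mathbf f_\theta,\mathrm{Id})\big)=o(m).$$
Mutual information is at most entropy, and divergence is convex. Hence $\mathbf f=\mathbf f_\theta$ satisfies (6). By Lemma 9 and Markov's inequality, the $U$-average of the left side of (1) tends to zero. This contradicts the choice of $U$.

Next take $U=U_0$, and let $\mathbf f$ be a draw of $\mathbf f_0$ from the posterior under the prior $U_0$. The divergence in (6) is then zero, and $I(\mathbf f;\mathbf y)\le I(\pi;\mathbf y)\le\mathcal I+o(m)$. Moreover, $\mathbb E|\mathbf f-\mathbf f_0|^2$ is twice the Bayes risk on $\mathcal G$. It is therefore at most $2n\mathcal R_n^*/(\sigma^2\mathbb P(\mathcal G))$.

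Lemma 9 gives $r_n(\beta)\le(1+o(1))\mathcal R_n^*+o(\epsilon_n^2)$, uniformly over $\mathcal B$. The example in Appendix C.11 gives $\sup_\beta r_n(\beta)\gtrsim\epsilon_n^2$, and the second assertion follows. The last assertion follows from the Borel–Cantelli lemma, since $\sum_ne^{-m/\ell}<\infty$. ∎
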